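\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\WC}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp error bounds and optimal sample sets for the diagonal of a Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{centered simplex Hessian diagonal} is known to be second order accurate when every sample direction is parallel to a coordinate axis. We characterize all sample sets with this accuracy and determine the best possible error. Suppose that the third derivative of $f:\R^n\to\R$ is $L$-Lipschitz in the $\ell_p$ norm and that function values are known to within $\eta$. The smallest worst-case error over all sample sets is $n^{1/\max\{p,2\}}\sqrt{L\eta}$, up to absolute constants, and no linear formula does better. For $p\le2$, the coordinate basis is within $5.5\%$ of optimal among all methods. For every $p>2$, sampling along the axes gives the wrong order, and the optimal order is attained by $\mathcal O(n^2)$ random directions with about $\min\{n^{2-4/p},n/2\}$ nonzero entries each. The main tool is a new error bound whose truncation term, for $p\ge4$, is an absolute constant times $L\Delta_S^2$, where $\Delta_S$ is the $\ell_p$ radius of the sample set.
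\end{abstract}

\noindent{\bf Keywords:} centered simplex Hessian diagonal; error bound; optimal sample set; derivative-free optimization.

\section{Introduction}
In derivative-free optimization (DFO), an algorithm has access to the values of the objective function and to nothing else \cite{AH,CSV}. Model-based DFO methods turn these values, which are often inexact \cite{BCS}, into approximate derivatives. The quality of the approximation depends on where the function is sampled.

The generalized centered simplex gradient \cite{HJP20} samples $f$ at the points $x^0\pm s^i$, where $s^1,\dots,s^k$ are the columns of a matrix $S\in\R^{n\times k}$. For four particular matrices, Coope and Tappenden \cite{CT} used such points to approximate the diagonal of the Hessian. Jarry-Bolduc \cite{JB} extended the formula to every $S$ and named it the \emph{centered simplex Hessian diagonal} (CSHD). In the notation of Section \ref{sec:prel}, his main theorem \cite[Theorem 3.2]{JB} bounds its error by
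\begin{equation}\label{eq:old}
\big\|(\widetilde W^\top)^\dagger\big\|\Big(\frac{k}{12}L\Delta_S^2+\frac1{\Delta_S^2}\sum_{i=1}^k\big|(s^i)^\top N[\nabla^2f(x^0)]s^i\big|\Big),
\end{equation}
where $\Delta_S$ is the Euclidean radius of $S$ and $L$ is the Lipschitz constant of $\nabla^3f$. (We quote the power of $\Delta_S$ obtained in his proof.) If $S$ is \emph{lonely}, meaning that each column has a single nonzero entry, then the sum vanishes and $k$ may be replaced by $\sqrt k$ \cite[Corollary 3.6]{JB}. On this basis, lonely matrices are recommended in \cite{JB}.

Since then, Hare, Jarry-Bolduc and Planiden \cite{HJP24} have proved second order bounds for the generalized centered simplex Hessian, and Jarry-Bolduc and Planiden \cite{JP} have shown how to choose its directions when only some entries are wanted. Chen, Hare and Roberts \cite{CHR} give directional error bounds for the Hessians of several quadratic models. Davydov and Schaback \cite{DSch} optimize the weights of a differentiation formula on a given set of points. Ye and Chang \cite{YC} estimate a diagonal from random directions, with an error that depends on the size of the whole matrix. For gradient estimates, it is known that the directions should be adapted to the norm of the problem \cite{DJWW}. We are not aware of an earlier result that determines the best error attainable for the diagonal of a Hessian as a function of $n$.

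This paper improves \eqref{eq:old} in three steps. First, we replace the sum in \eqref{eq:old} by the exact bias, and obtain a necessary and sufficient condition on $S$ for second order accuracy (Theorem \ref{thm:general} and Corollary \ref{cor:iff}). This step is elementary. Second, for directions with $m$ nonzero entries, we prove a sharp bound whose truncation term does not contain $\|(\widetilde W^\top)^\dagger\|$ (Theorems \ref{thm:sparse} and \ref{thm:random}). In the Euclidean norm, it gains a further factor $\sqrt m$. In the $\ell_p$ norm with $p\ge4$ and $m=\lfloor n/2\rfloor$, its truncation term is free of the dimension. Third, we prove matching lower bounds. Our main result, Theorem \ref{thm:main}, states that if $L$ is measured in the $\ell_p$ norm and function values have errors at most $\eta$, then
\[
\inf_S\ \{\text{worst-case error of the CSHD over }S\}\ \asymp\ n^{1/\max\{p,2\}}\sqrt{L\eta},\qquad 1\le p\le\infty,
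\]
with absolute constants. Lonely matrices attain this order if and only if $p\le2$ (Theorem \ref{thm:axes}).

For a given function, $L$ may increase with $p$. However, for a sum of terms in which each term involves few variables and each variable occurs in few terms, $L$ is bounded independently of $n$ for every $p\le4$. For such functions, the guaranteed error falls from order $n^{1/2}$ to order $n^{1/4}$.

Section \ref{sec:prel} collects the notation and the published results that we use. Section \ref{sec:bounds} contains the error bounds, and Section \ref{sec:opt} proves their optimality. Section \ref{sec:num} works out three examples. Section \ref{sec:conc} gives a summary and some open questions.

\section{Preliminaries}\label{sec:prel}
Throughout, $n\ge2$, $1\le p\le\infty$, $L>0$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive absolute constant whose value may change between occurrences. In particular, it never depends on $n$ or $p$. We write $\|\cdot\|_p$ for the $\ell_p$ norm, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a square matrix $H$, the vector of diagonal entries is $\diag[H]$, and $N[H]$ is $H$ with its diagonal set to zero. The symbols $\dagger$ and $\odot$ stand for the Moore--Penrose pseudoinverse and the entrywise product. The indicator vector of $I\subseteq[n]$ is $\one_I$, and $\one=\one_{[n]}$. We denote by $X_I$ a random vector whose entries are independent uniform signs on $I$ and are zero elsewhere.

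Given $S\in\R^{n\times k}$ with columns $s^1,\dots,s^k$, not necessarily distinct, put
\[
\Delta_S=\max_i\|s^i\|_p,\qquad W=S\odot S,\qquad\widetilde W=W/\Delta_S^2 .
\]
If $W$ has full row rank, then $(W^\top)^\dagger=(WW^\top)^{-1}W$.

\begin{df}[CSHD \cite{JB}]
Let $\varepsilon_f(x^0;S)\in\R^k$ have entries $f(x^0+s^i)+f(x^0-s^i)-2f(x^0)$. The CSHD of $f$ at $x^0$ over $S$ is $(W^\top)^\dagger\varepsilon_f(x^0;S)$.
\end{df}

We allow the CSHD to be computed from any function $\tilde f$ with $|\tilde f-f|\le\eta$, and we write
\[
\err(S)=(W^\top)^\dagger\varepsilon_{\tilde f}(x^0;S)-\diag[\nabla^2f(x^0)].
\]
The setting of \cite{JB} is $p=2$ and $\eta=0$.

\begin{df}
For a multilinear form $B$, let $\|B\|_{(p)}$ be the maximum of $|B[u^1,\dots,u^j]|$ over $\|u^1\|_p,\dots,\|u^j\|_p\le1$. The class $\F_p(L)$ consists of the $\mathcal C^3$ functions $f:\R^n\to\R$ such that, for all $x$ and $y$,
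\begin{equation}\label{eq:lip}
\|\nabla^3f(x)-\nabla^3f(y)\|_{(p)}\le L\|x-y\|_p .
\end{equation}
\end{df}

Note that $\F_q(L)\subseteq\F_p(L)$ when $p\le q$. Let $f\in\F_p(L)$, and let $U$ be a random vector that is distributed as $-U$ and satisfies $\|U\|_p\le\tau$. The odd terms of a Taylor expansion have mean zero, so
\begin{align}
\big|\E f(x+U)-f(x)-\tfrac12\E\,U^\top\nabla^2f(x)U\big|&\le L\tau^4/24,\label{eq:T0}\\
\big\|\E\nabla^2f(x+U)-\nabla^2f(x)\big\|_{(p)}&\le L\tau^2/2.\label{eq:T2}
\end{align}

\begin{lem}\label{lem:diag}
Let $p\ge2$ and $\omega=\max\{1,n^{2/p-1/2}\}$. If $|u^\top Hu|\le M\|u\|_p^2$ for all $u$, then $\|\diag[H]\|\le2\omega M$, and $|\sum_{a\in I}H_{aa}|\le M|I|^{2/p}$ for every nonempty $I\subseteq[n]$.
\end{lem}
\begin{proof}
Let $v\in\R^n$ be nonnegative, and let $u_a=\pm\sqrt{v_a}$ with independent uniform signs. Then $|v^\top\diag[H]|=|\E\,u^\top Hu|\le M\|v\|_{p/2}\le M\omega\|v\|$. For the first claim, split a unit vector into its positive and negative parts. For the second, take $v=\one_I$.
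\end{proof}

Finally, we state the probabilistic results that will be needed.
\begin{enumerate}[(P1)]
\item \cite[Theorem 3.1]{BLM} If $\xi$ is uniform on $\{-1,1\}^m$ and $\xi^{(a)}$ is $\xi$ with entry $a$ negated, then $\Var g(\xi)\le\frac14\sum_a\E(g(\xi)-g(\xi^{(a)}))^2$ for every $g$.
\item (Spectral gap of the Bernoulli--Laplace chain \cite{DS}.) Let $1\le m\le n/2$. Let $J$ be a uniform $(m-1)$-subset of $[n]$, and let $(a,b)$ be a uniform ordered pair of distinct indices outside $J$. For every function $g$ on the $m$-subsets,
\[
\Var g(J\cup\{a\})\le\frac{m(n-m)}{2n}\,\E\big(g(J\cup\{a\})-g(J\cup\{b\})\big)^2 .
\]
\item \cite[Theorem 5.1]{Tal} Let $\sigma$ be a uniform permutation of $[n]$, let $\mathcal B$ be a nonempty set of permutations, and let
\[
d(\sigma,\mathcal B)=\max_{\gamma\ge0,\ \|\gamma\|\le1}\ \min_{\sigma'\in\mathcal B}\sum_{a:\,\sigma(a)\ne\sigma'(a)}\gamma_a .
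\]
Then $\E\exp(d(\sigma,\mathcal B)^2/16)\le1/\Prob(\mathcal B)$.
\item \cite[Theorems 2 and 4]{Hoe} For independent uniform signs $\xi_a$ and $\tau>0$, we have $\Prob(|\sum_a\xi_av_a|>\tau\|v\|)\le2e^{-\tau^2/2}$. Also, the mean of a convex function of a sum sampled without replacement is at most the corresponding mean with replacement.
\item \cite[Theorem 1.1]{Oli} Let $w^1,\dots,w^t$ be independent copies of a bounded random vector $w\in\R^n$, and let $G=\E ww^\top$. Suppose that $\E(v^\top w)^4\le K(v^\top Gv)^2$ for all $v$, where $K>1$. If $t\ge CKn$, then $\frac1t\sum_jw^j(w^j)^\top\succeq G/2$ with probability at least $1/2$.
\end{enumerate}

\section{The CSHD and its improved error bounds}\label{sec:bounds}
We begin by isolating the part of the error that does not shrink with the sample set.

\begin{thm}[Error bound for an arbitrary matrix]\label{thm:general}
Suppose that $W$ has full row rank. Let $f$ be $\mathcal C^3$ near the closed $\ell_p$ ball of center $x^0$ and radius $\Delta_S$, and let \eqref{eq:lip} hold on this ball. Define $\nu\in\R^k$ by $\nu_i=(s^i)^\top N[\nabla^2f(x^0)]s^i$. Then
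\begin{equation}\label{eq:general}
\big\|\err(S)-(W^\top)^\dagger\nu\big\|\le\sqrt k\,\big\|(\widetilde W^\top)^\dagger\big\|\Big(\frac{L\Delta_S^2}{12}+\frac{4\eta}{\Delta_S^2}\Big).
\end{equation}
\end{thm}
\begin{proof}
Inequality \eqref{eq:T0} with $U=\pm s^i$ gives
\begin{equation}\label{eq:split}
\varepsilon_{\tilde f}(x^0;S)=W^\top\diag[\nabla^2f(x^0)]+\nu+\zeta,\qquad|\zeta_i|\le\frac{L}{12}\|s^i\|_p^4+4\eta .
\end{equation}
Multiply by the left inverse $(W^\top)^\dagger$ and use $\|\zeta\|\le\sqrt k\max_i|\zeta_i|$.
\end{proof}

Since $\|\nu\|\le\sum_i|\nu_i|$, the theorem implies \eqref{eq:old}. The vector $(W^\top)^\dagger\nu$ is what the theory of response surfaces calls an alias term \cite{BD}. The following condition removes it.

\begin{df}[Balanced matrix]
The matrix $S$ is \emph{balanced} if $\sum_{i=1}^k(s^i_a)^2s^i_bs^i_c=0$ for all $a,b,c\in[n]$ with $b\ne c$.
\end{df}

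\begin{cor}\label{cor:iff}
Let $\eta=0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\err(hS)\to0$ as $h\to0$ for every quadratic function $f$.
\item $S$ is balanced and $W$ has full row rank.
\item $\err(hS)=\mathcal O(h^2)$ for every $f$ that is $\mathcal C^4$ near $x^0$.
\end{enumerate}
When $k=n$, they hold if and only if $S$ is lonely and invertible.
\end{cor}
\begin{proof}
Under (ii) we have $W\nu=0$, so Theorem \ref{thm:general} gives (iii), which implies (i). Assume (i). For a quadratic function, $\err(hS)$ does not depend on $h$ and must therefore be zero. Diagonal Hessians give $(W^\top)^\dagger W^\top=\Id_n$, so $W$ has full row rank. The function $x_bx_c$ then gives $W(s^i_bs^i_c)_{i}=0$, which proves (ii). If $k=n$, then $W$ is invertible and all products $s^i_bs^i_c$ vanish, so $S$ is lonely and invertible. Conversely, such a matrix satisfies (ii).
\end{proof}

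For lonely matrices, the factor $\sqrt k\|(\widetilde W^\top)^\dagger\|$, which can be arbitrarily large, may be replaced by $\sqrt n$.

\begin{cor}
Let $\eta=0$, let $f$ be as in Theorem \ref{thm:general}, and let $S$ be lonely with full row rank. Then
\[
\|\err(S)\|\le\frac L{12}\bigg(\sum_{a=1}^n\Big(\frac{\sum_i(s^i_a)^6}{\sum_i(s^i_a)^4}\Big)^2\bigg)^{1/2}\le\frac{\sqrt n}{12}L\Delta_S^2 .
\]
For $p\le4$, the first bound is attained for every such $S$.
\end{cor}
\begin{proof}
The matrix $WW^\top$ is diagonal, so $\err(S)_a=\sum_i(s^i_a)^2\zeta_i/\sum_i(s^i_a)^4$. Now apply \eqref{eq:split}. Equality holds for $f(x)=\frac L{24}\sum_ax_a^4$, which lies in $\F_4(L)$ by H\"older's inequality.
\end{proof}

There is a limit to what \eqref{eq:general} can give. The trace of $\widetilde W\widetilde W^\top$ is $\sum_i\|s^i\|_4^4/\Delta_S^4\le k\max\{1,n^{1-4/p}\}$, so
\begin{equation}\label{eq:barrier}
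\sqrt k\,\big\|(\widetilde W^\top)^\dagger\big\|\ge n^{\min\{1/2,\,2/p\}}
\end{equation}
whenever $W$ has full row rank. To do better, we must use the fact that the Taylor remainders at different points all come from one smooth function. We do this for the following matrices, which resemble the designs of Box and Behnken \cite{BB}.

\begin{df}[Complete sparse matrix]
For $1\le m\le n/2$, the columns of $S_{n,m}$ are all the vectors in $\{-1,0,1\}^n$ with exactly $m$ nonzero entries.
\end{df}

This matrix is balanced by sign symmetry, and $hS_{n,m}$ has radius $m^{1/p}h$.

\begin{thm}[Error bound for complete sparse matrices]\label{thm:sparse}
Let $f\in\F_p(L)$ and $h>0$. In each of the two cases
\begin{equation}\label{eq:T}
T=\begin{cases}\sqrt n+m\,n^{4/p-3/2},&2\le p\le4,\quad1\le m\le n/2,\\ n^{2/p},&4<p\le\infty,\quad m=\lfloor n/2\rfloor,\end{cases}
\end{equation}
we have
\begin{equation}\label{eq:sparse}
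\|\err(hS_{n,m})\|\le C\Big(TLh^2+\sqrt{\frac nm}\,\frac{\eta}{h^2}\Big).
\end{equation}
\end{thm}

Consider exact function values. For $p=2$, the bound is $C\sqrt nL\Delta_S^2$ for every $m$, although the left side of \eqref{eq:barrier} is then at least $\sqrt{nm}$ by \eqref{eq:alpha} below. For $p\ge4$ and $m=\lfloor n/2\rfloor$, the bound is $CL\Delta_S^2$.

To prepare the proof, let $f_3$ be the cubic Taylor polynomial of $f$ at $x^0$, and put
\[
r(x)=\frac{(f-f_3)(x^0+hx)+(f-f_3)(x^0-hx)}{2Lh^4}.
\]
Then $r\in\F_p(1)$, and its derivatives of order at most three vanish at $0$. Hence
\begin{equation}\label{eq:r}
|r(x)|\le\frac{\|x\|_p^4}{24},\qquad\|\nabla r(x)\|_{(p)}\le\frac{\|x\|_p^3}6,\qquad\|\nabla^2r(x)\|_{(p)}\le\frac{\|x\|_p^2}2 .
\end{equation}
Let $S$ be any balanced matrix with entries in $\{-1,0,1\}$. Denote by $I_i$ the support of $s^i$, and suppose that $G_S=\frac1k\sum_i\one_{I_i}\one_{I_i}^\top$ is invertible. When \eqref{eq:split} is written for $hS$, the entry $\zeta_i$ is within $4\eta$ of $2Lh^4r(s^i)$. Therefore
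\begin{equation}\label{eq:reduce}
\|\err(hS)\|\le2Lh^2\Big\|G_S^{-1}\frac1k\sum_{i=1}^k\one_{I_i}r(s^i)\Big\|+\frac{4\eta}{h^2\sqrt{\lambda_{\min}(G_S)}} .
\end{equation}

Put $\theta=m/n$ and $\delta=m^{1/p}$. For a fixed set $J$ with $|J|\le m$, define
\[
\phi(J)=\E\,r(X_J),\qquad\beta(J)=\diag[\E\nabla^2r(X_J)].
\]
By \eqref{eq:r} and Lemma \ref{lem:diag},
\begin{equation}\label{eq:beta}
\|\beta(J)\|\le\omega\delta^2 .
\end{equation}
Now let $I$ be a uniform $m$-subset of $[n]$, and put
\[
G=\E\,\one_I\one_I^\top,\qquad z=G^{-1}\E[\one_I\phi(I)].
\]
For $S=S_{n,m}$ we have $G_S=G$, and the vector inside the norm on the right of \eqref{eq:reduce} is $z$. The matrix $G$ has eigenvalue $m\theta$ on $\one$, and on $\one^\perp$ it has eigenvalue
\begin{equation}\label{eq:alpha}
\alpha=\frac{m(n-m)}{n(n-1)}\in\Big[\frac\theta2,\theta\Big].
\end{equation}
Thus, for every unit vector $v\perp\one$,
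\begin{equation}\label{eq:z}
\frac{\one^\top z}{\sqrt n}=\frac{\sqrt n}m\E\phi(I),\qquad v^\top z=\frac1\alpha\E[(v^\top\one_I)\phi(I)],
\end{equation}
and $v^\top\one_I$ has mean $0$ and variance $\alpha$. We will bound $\|z\|$ and, for later use, $\Var\phi(I)$.

The first lemma shows that a sparse random vector acts on $r$ like a much shorter vector. It combines Lindeberg's replacement method \cite{Lin} with an interpolation inequality of Landau--Kolmogorov type \cite{Kol}.

\begin{lem}\label{lem:swap}
Let $2\le p\le4$ and $0\le l\le m$, and let $J$ be a uniform $l$-subset of $[n]$. Then
\[
|\E\phi(J)|\le\frac m{12}+\frac{m^2\omega^2}{6n},\qquad\|\E\beta(J)\|\le\omega\sqrt m+\frac{2m\omega^2}{\sqrt n}.
\]
\end{lem}
\begin{proof}
Both quantities vanish if $l=0$. Otherwise, partition $[n]$ into $l$ sets of size at least $\lfloor n/l\rfloor\ge n/(2m)$, and apply a uniform permutation to obtain sets $B_1,\dots,B_l$. Given these sets, choose the following vectors independently: $X^j$ is uniform among the signed coordinate vectors with index in $B_j$, and $Z^j=|B_j|^{-1/2}X_{B_j}$. Put $X=\sum_jX^j$ and $Z=\sum_jZ^j$. Then $X$ is distributed as $X_J$, and
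\begin{equation}\label{eq:Z}
\|Z\|_p^2\le n^{2/p}\,\frac{2m}n=\frac{2m\omega}{\sqrt n}.
\end{equation}

Given the partition, $X^j$ and $Z^j$ are symmetric, have the same covariance, and have $\ell_p$ norm at most $1$. By \eqref{eq:T0}, replacing one $X^j$ by $Z^j$ changes the mean of any translate of $r$ by at most $1/12$. Hence the function
\[
g(y)=\E\,r(y+X)-\E\,r(y+Z)
\]
satisfies $|g|\le m/12$ everywhere. It also belongs to $\F_p(2)$. For $\|u\|_p=1$, apply \eqref{eq:T0} to $g$ with $U=\pm m^{1/4}u$. This gives
\[
\frac{\sqrt m}2\,|u^\top\nabla^2g(0)u|\le\frac{2m}{12}+\frac{2m}{24}=\frac m4 .
\]
Together with \eqref{eq:r} and \eqref{eq:Z}, we obtain
\[
|\E\,r(X)|\le\frac m{12}+\frac{m^2\omega^2}{6n},\qquad|u^\top\E\nabla^2r(X)u|\le\frac{\sqrt m}2+\frac{m\omega}{\sqrt n}.
\]
Lemma \ref{lem:diag} completes the proof.
\end{proof}

\begin{lem}\label{lem:small}
In the first case of \eqref{eq:T}, $\|z\|\le7T$ and $\Var\phi(I)\le3T^2$.
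\end{lem}
\begin{proof}
Here $T=\sqrt n+m\omega^2/\sqrt n$. Since $\delta^4=m\cdot m^{4/p-1}\le m\omega^2$, we have
\begin{equation}\label{eq:aux}
\delta^2\le\omega\sqrt m\le T,\qquad\sqrt\theta\,\omega\delta^2\le T .
\end{equation}
Lemma \ref{lem:swap} and \eqref{eq:z} give $|\one^\top z|/\sqrt n\le T$.

Take $(J,a,b)$ as in (P2), put $I=J\cup\{a\}$, and fix a unit vector $v\perp\one$. We have
\[
\E[v_a-v_b\mid I]=\Big(\frac1m+\frac1{n-m}\Big)v^\top\one_I=\frac{v^\top\one_I}{(n-1)\alpha},\qquad\E[v_a-v_b\mid J]=0 .
\]
It follows from \eqref{eq:z} that $v^\top z=(n-1)\E[(v_a-v_b)(\phi(I)-\phi(J))]$. By \eqref{eq:T0},
\begin{equation}\label{eq:step}
\big|\phi(I)-\phi(J)-\tfrac12\beta_a(J)\big|\le1/24 .
\end{equation}
Since $\E|v_a-v_b|\le2/\sqrt n$, we get
\[
|v^\top z|\le\frac{\sqrt n}{12}+\frac{n-1}2\Big(|\E\,v_a\beta_a(J)|+|\E\,v_b\beta_a(J)|\Big).
\]
Averaging over $a$ in the first mean and over $b$ in the second gives
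\[
\E\,v_a\beta_a(J)=\frac{v^\top\E\beta(J)-\E\sum_{j\in J}v_j\beta_j(J)}{n-m+1},\qquad\E\,v_b\beta_a(J)=-\frac{\E[(v^\top\one_I)\beta_a(J)]}{n-m}.
\]
By Lemma \ref{lem:swap}, $|v^\top\E\beta(J)|\le3T$. Both $\E\sum_{j\in J}v_j^2$ and $\E(v^\top\one_I)^2$ are at most $\theta$. By the Cauchy--Schwarz inequality and \eqref{eq:beta}, each of the two remaining means in the numerators is at most $\sqrt\theta\,\omega\delta^2\le T$ in absolute value. As $n-m\ge n/2$, we conclude that $|v^\top z|\le6T$. Hence $\|z\|\le7T$.

Finally, (P2), \eqref{eq:step}, \eqref{eq:beta} and \eqref{eq:aux} give
\[
\Var\phi(I)\le2m\,\E(\phi(I)-\phi(J))^2\le m\big(\E\beta_a(J)^2+1\big)\le2\theta\omega^2\delta^4+m\le3T^2.\qedhere
\]
\end{proof}

When $p>4$, the remainders in \eqref{eq:step} would contribute a term of order $\sqrt n$, which is too large. We therefore change many coordinates at once.

\begin{lem}\label{lem:large}
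In the second case of \eqref{eq:T}, $\|z\|\le19T$ and $\Var\phi(I)\le49T^2$.
\end{lem}
\begin{proof}
Here $\omega=1$, $\theta\ge1/3$ and $\delta^2\le T\le\sqrt n$. Fix two distinct $m$-sets $I$ and $I'$. Put $J=I\cap I'$, $A=I\setminus J$, $A'=I'\setminus J$ and $l=|A|=|A'|$. Inequality \eqref{eq:T0} with $x=X_J$ and $U=X_A$ gives
\[
\Big|\phi(I)-\phi(J)-\frac12\sum_{a\in A}\beta_a(J)\Big|\le\frac{l^{4/p}}{24},
\]
and the same holds for $I'$ and $A'$. By \eqref{eq:T2}, $\|\E\nabla^2r(X_I)-\E\nabla^2r(X_J)\|_{(p)}\le l^{2/p}/2$. By Lemma \ref{lem:diag}, replacing $\beta(J)$ by $\beta(I)$ changes each of the sums over $A$ and $A'$ by at most $l^{4/p}/2$. Therefore
\[
|\phi(I)-\phi(I')|\le\frac12\sum_{a\in A\cup A'}|\beta_a(I)|+l^{4/p}.
\]
Since $4/p<1$, we have $l^{4/p}=T(l/\sqrt n)^{4/p}\le T+Tl/\sqrt n$. Thus
\begin{equation}\label{eq:cert}
|\phi(I)-\phi(I')|\le T+\sum_{a\in A\cup A'}\gamma_a(I),\qquad\gamma_a(I)=\frac12\Big(|\beta_a(I)|+\frac T{\sqrt n}\Big).
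\end{equation}
The vector $\gamma(I)$ does not depend on $I'$, and $\|\gamma(I)\|\le T$ by \eqref{eq:beta}.

Represent a uniform $m$-set as $I(\sigma)=\{a:\sigma(a)\le m\}$, where $\sigma$ is a uniform permutation. The sets $I(\sigma)$ and $I(\sigma')$ can differ only at indices where $\sigma$ and $\sigma'$ differ. Let $\mu$ be a median of $\phi(I(\sigma))$, and let $\mathcal B=\{\sigma:\phi(I(\sigma))\le\mu\}$. By \eqref{eq:cert},
\[
\phi(I(\sigma))-\mu\le T\big(1+d(\sigma,\mathcal B)\big).
\]
By (P3) and Jensen's inequality, $\E\,d(\sigma,\mathcal B)^2\le16\ln2$. The same argument applies to $-\phi$, and so
\[
\Var\phi(I)\le\E(\phi(I)-\mu)^2\le4T^2(1+16\ln2)\le49T^2 .
\]
Now \eqref{eq:z} and \eqref{eq:r} give $|\one^\top z|/\sqrt n\le T^2/(8\sqrt n)\le T$. For a unit vector $v\perp\one$, \eqref{eq:z} gives $|v^\top z|\le(\Var\phi(I)/\alpha)^{1/2}\le7\sqrt6\,T\le18T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
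By \eqref{eq:reduce} and \eqref{eq:alpha}, the error is at most $2Lh^2\|z\|+4\eta h^{-2}\sqrt{2/\theta}$. Apply Lemma \ref{lem:small} or Lemma \ref{lem:large}.
\end{proof}

The matrix $S_{n,m}$ has $2^m\binom nm$ columns. We next select $\mathcal O(n^2)$ of them at random, in a way that keeps the matrix exactly balanced.

\begin{df}[Random sparse matrix]
Let $\ell$ be the integer with $2m\le2^\ell<4m$. Choose a uniform $m$-set $I$, a uniform injection $a\mapsto\lambda_a$ from $I$ to $\mathbb F_2^\ell$, and independent uniform signs $\xi_a$. The resulting \emph{block} has one column for each $y\in\mathbb F_2^\ell$, with entries $\xi_a(-1)^{\lambda_a\cdot y}$ for $a\in I$ and $0$ for $a\notin I$.

Let $t=\lceil C_0n^2/m\rceil$, where $C_0\ge1$ is a sufficiently large absolute constant. Place $t$ independent blocks side by side to form a matrix $S$, and repeat the whole draw until $\lambda_{\min}(G_S)\ge\theta/4$. The result is denoted by $R_{n,m}$.
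\end{df}

The rows of a block are orthogonal, and its columns have a common support. Hence each block is balanced, and so is $R_{n,m}$. The acceptance test requires no function evaluation.

\begin{thm}[Error bound for random sparse matrices]\label{thm:random}
Each draw is accepted with probability at least $1/2$, and $R_{n,m}$ has at most $Cn^2$ columns. Under the assumptions of Theorem \ref{thm:sparse},
\[
\E\sup_{|\tilde f-f|\le\eta}\|\err(hR_{n,m})\|\le C\Big(TLh^2+\sqrt{\frac nm}\,\frac\eta{h^2}\Big).
\]
\end{thm}
\begin{proof}
The number of columns is $2^\ell t\le Cn^2$. For a unit vector $v\perp\one$, comparison with sampling with replacement (P4) gives
\[
\E(v^\top\one_I)^4\le\theta+3\theta^2\le3\theta\le12\alpha^2/\theta .
\]
Adding a multiple of $\one$ to $v$ adds a constant to $v^\top\one_I$. Since $(x+y)^4\le8(x^4+y^4)$, the hypothesis of (P5) holds with $K=96/\theta$. This proves the claim on acceptance, and fixes $C_0$.

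Consider one block, and let $\rho$ be the average of $r$ over its columns. Given $I$, write the restriction of $r$ to the sign vectors on $I$ as $\sum_{A\subseteq I}\hat r(A)\prod_{a\in A}x_a$. Then $\rho$ is the sum of $\hat r(A)\prod_{a\in A}\xi_a$ over those $A$ for which $\sum_{a\in A}\lambda_a=0$. For $A\neq\emptyset$, conditioning on all the labels in $A$ but one shows that this event has probability at most $1/(2^\ell-m+1)\le1/m$. Consequently,
\[
\E[\rho\mid I]=\phi(I),\qquad\Var(\rho\mid I)\le\frac1m\Var(r(X_I)\mid I).
\]
By \eqref{eq:r}, negating entry $a$ of $X_I$ changes $r$ by at most $2|\partial_ar(X_I)|+\delta^2$. As $p\ge2$, we also have $\|\nabla r(X_I)\|\le\delta^3/6$ and $\delta^2\le m$. By (P1),
\[
\Var(r(X_I)\mid I)\le\frac{\delta^6}{18}+\frac{m\delta^4}2\le m\delta^4 .
\]
In both cases of \eqref{eq:T} we have $\delta^2\le T$. Lemmas \ref{lem:small} and \ref{lem:large} therefore give $\Var\rho\le50T^2$.

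Now take $t$ independent blocks, with supports $I_j$ and averages $\rho_j$. When $G_S$ is invertible, the vector inside the norm on the right of \eqref{eq:reduce} equals
\[
z+G_S^{-1}Y,\qquad\text{where}\quad Y=\frac1t\sum_{j=1}^t\one_{I_j}\big(\rho_j-\one_{I_j}^\top z\big).
\]
The summands are independent and have mean zero, by the definition of $z$. Moreover, $z$ minimizes $\E(\rho-\one_I^\top z')^2$ over $z'$, and the choice $z'=(\E\rho/m)\one$ gives the value $\Var\rho$. Hence
\[
\E\|Y\|^2=\frac mt\E(\rho-\one_I^\top z)^2\le50\,\theta^2T^2 .
\]
Conditioning on acceptance at most doubles this mean, and ensures that $\|G_S^{-1}\|\le4/\theta$. The result follows from \eqref{eq:reduce} and $\|z\|\le19T$.
\end{proof}

\section{The optimal error and the sample sets that attain it}\label{sec:opt}
With exact function values, the error over a balanced matrix can be made arbitrarily small by shrinking the matrix. To compare sample sets of all shapes and sizes, we fix $\eta>0$. Without loss of generality, $x^0=0$.

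\begin{df}[Worst-case error]
A \emph{method} $\A$ evaluates $\tilde f$ at finitely many points and returns a vector $\A(\tilde f)\in\R^n$. It may be adaptive and randomized. Its worst-case error is
\[
\WC_p(\A)=\sup_{f\in\F_p(L)}\E\sup_{|\tilde f-f|\le\eta}\big\|\A(\tilde f)-\diag[\nabla^2f(0)]\big\|.
\]
The method is \emph{linear} if $\A(\tilde f)=\sum_j\tilde f(y^j)c^j$, where the points $y^j$ and the vectors $c^j\in\R^n$ may be random but do not depend on $\tilde f$.
\end{df}

The CSHD over any matrix is linear. So is the diagonal of a generalized simplex Hessian, or of the Hessian of an interpolation or regression model, on a prescribed sample set.

Our lower bounds all come from the next lemma. Part (i) is the usual argument with two indistinguishable functions \cite{TWW}. Part (ii) uses the Gaussian proof of the little Grothendieck inequality \cite{Pis}.

\begin{lem}\label{lem:lower}
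Let $F$ be a random function that takes finitely many values in $\F_p(K)$ and always satisfies $\|\diag[\nabla^2F(0)]\|=D$. Let $\A$ be a method whose points lie in a set $\mathcal Y\subseteq\R^n$. Let $V>0$ and $\Theta=D\sqrt{L\eta/(KV)}$.
\begin{enumerate}[(i)]
\item If $|F|\le V$ on $\mathcal Y$, then $\WC_p(\A)\ge\Theta$.
\item If $\E F(y)^2\le V^2$ for all $y\in\mathcal Y$ and $\A$ is linear, then $\WC_p(\A)\ge\Theta/3$.
\item Suppose that $F=\sum_a\xi_aF_a$, where the $\xi_a$ are independent uniform signs and the $F_a$ are fixed functions with $\sum_aF_a^2\le V^2$ on $\mathcal Y$. If $\A$ uses at most $N$ evaluations, then $\WC_p(\A)\ge\frac12(2\ln(4N))^{-1/4}\,\Theta$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $f(x)=(\eta/V)F(x/\tau)$, where $\tau^4=K\eta/(LV)$. Then $f\in\F_p(L)$, and the diagonal of $\nabla^2f(0)$ has norm $\Theta$.

(i) Values that vanish on $\mathcal Y$ are admissible for both $f$ and $-f$. The two resulting errors add up to at least $2\Theta$.

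(ii) Fix a realization of $\A$, and merge repeated points. Let $\Lambda$ be the maximum of $\|\sum_j\zeta_jc^j\|$ over $|\zeta_j|\le1$. Testing $\A$ on the zero function shows that $\WC_p(\A)\ge\eta\,\E\Lambda$. The matrix with entries $\E f(y^i)f(y^j)/\eta^2$ has diagonal entries at most $1$. Raise them to $1$, and let $g$ be a centered Gaussian vector with the resulting covariance. Each variable $\sgn g_j-\sqrt{2/\pi}\,g_j$ is uncorrelated with every $g_i$. Therefore
\[
\Lambda^2\ge\E\Big\|\sum_j(\sgn g_j)c^j\Big\|^2\ge\frac2\pi\E\Big\|\sum_jg_jc^j\Big\|^2\ge\frac2{\pi\eta^2}\E_f\|\A(f)\|^2 .
\]
Taking $\tilde f=f$ and averaging over $f$ and $\A$, we find that $\WC_p(\A)\ge\Theta-\sqrt{\pi/2}\,\eta\,\E\Lambda$. Hence $(1+\sqrt{\pi/2})\WC_p(\A)\ge\Theta$.

(iii) Define $f$ with $V\sqrt{2\ln(4N)}$ in place of $V$. Fix a realization of $\A$, and consider the points it evaluates when every value returned is zero. By (P4) and a union bound, $|f|\le\eta$ at all these points with probability at least $1/2$. On this event, zero values at these points are admissible. The event is invariant under $f\mapsto-f$, so the argument of (i) applies on it.
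\end{proof}

We can now prove the main result.

\begin{thm}[Optimal error of the CSHD]\label{thm:main}
Let $1\le p\le\infty$ and $\bar p=\max\{p,2\}$.
\begin{enumerate}[(i)]
\item If $p\le2$, let $S=\Id_n$. If $p>2$, let $S$ be $S_{n,m}$ or $R_{n,m}$, where
\[
m=\big\lfloor\min\{n^{2-4/p},\,n/2\}\big\rfloor .
\]
For a suitable $h$, the CSHD over $hS$ has worst-case error at most $Cn^{1/\bar p}\sqrt{L\eta}$.
\item Every linear method, and in particular the CSHD over every matrix, has worst-case error at least $n^{1/\bar p}\sqrt{L\eta}/C$.
\item Let $p\le4$ and $l\ge1$. Every linear method whose points have at most $l$ nonzero entries has worst-case error at least $n^{1/2}l^{-1/4}\sqrt{L\eta}/C$. Hence the optimal order requires $l$ to be of order at least $n^{2-4/\bar p}$.
\item Let $p\le4$. After division by $(\ln(4N))^{1/4}$, the two lower bounds hold for all methods, linear or not, that use at most $N$ evaluations.
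\end{enumerate}
\end{thm}
\begin{proof}
(i) For $h\Id_n$ with $h^4=48\eta/L$, Theorem \ref{thm:general} gives, for every $p$,
\begin{equation}\label{eq:CB}
\|\err(h\Id_n)\|\le\sqrt{4nL\eta/3}.
\end{equation}
This settles the case $p\le2$. If $2<p\le4$, then $n/(4\omega^2)\le m\le n/\omega^2$, so $T\le2\sqrt n$ and $\sqrt{n/m}\le2\omega$. If $p>4$, then $T=n^{2/p}$ and $n/m\le3$. In both cases $T\sqrt{n/m}\le4n^{2/p}$. Apply Theorem \ref{thm:sparse} or Theorem \ref{thm:random} with $h^4=\eta\sqrt{n/m}/(LT)$.

(ii) Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. First let $2\le p\le4$. Put $M=n^{1-2/p}$ and
\[
P(x)=\|x\|_4^4+\frac{\|x\|^2}M,\qquad Q(x)=\frac1M\sum_{a=1}^n\xi_ax_a^2,\qquad F=Q\,\chi(P),
\]
with independent uniform signs $\xi_a$. If $\|u\|_p\le1$, then $\|u\|_4\le1$ and $\|u\|^2\le M$. The same two inequalities hold for $x$ when $P(x)\le1$. By H\"older's inequality, the derivatives of $P$ and $Q$ of orders $0$ to $4$ are therefore bounded by $C$ in $\|\cdot\|_{(p)}$ on $\{P\le1\}$. The chain and product rules give $F\in\F_p(C)$. Also,
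\[
\E F(x)^2=M^{-2}\|x\|_4^4\,\chi(P(x))^2\le M^{-2}.
\]
Lemma \ref{lem:lower}(ii) applies with $V=1/M$ and $D=2\sqrt n/M$, and $D/\sqrt V=2n^{1/p}$. The case $p<2$ follows from $\F_2(L)\subseteq\F_p(L)$.

Now let $p>4$. Put $M=n^{1-4/p}$, choose $a$ uniformly in $[n]$, and let
\[
F(x)=(1-\cos x_a)\,\chi\big(\|x\|_4^4/M\big).
\]
If $\|u\|_p\le1$, then $|u_a|\le1$ and $\|u\|_4^4\le M$. Thus both factors have derivatives of orders $0$ to $4$ bounded by $C$, and $F\in\F_p(C)$. Since $0\le1-\cos x_a\le x_a^2$, we have $\E F(x)^2\le M/n=n^{-4/p}$. Lemma \ref{lem:lower}(ii) applies with $V=n^{-2/p}$ and $D=1$.

(iii) Take $F(x)=\sum_a\xi_a(1-\cos x_a)$, which lies in $\F_4(1)\subseteq\F_p(1)$. Lemma \ref{lem:lower}(ii) applies with $V=2\sqrt l$ and $D=\sqrt n$.

(iv) The random functions used above for $p\le4$ satisfy the hypothesis of Lemma \ref{lem:lower}(iii), with the same $V$ and $D$.
\end{proof}

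It remains to compare lonely matrices with this optimum.

\begin{thm}[Sampling along the axes]\label{thm:axes}\leavevmode
\begin{enumerate}[(i)]
\item If $p\le2$, every method satisfies $\WC_p(\A)\ge\sqrt{6nL\eta/5}$. By \eqref{eq:CB}, the coordinate basis is then optimal up to the factor $\sqrt{10/9}<1.055$. For arbitrary $p$, every method satisfies $\WC_p(\A)\ge\sqrt{6L\eta/5}$.
\item Let $q=\max\{4,\min\{p,4\ln n\}\}$. Every method whose points lie on the coordinate axes satisfies $\WC_p(\A)\ge\sqrt{nL\eta/(18q^3)}$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $\psi$ be the Euler spline that is extremal in Kolmogorov's inequality \cite{Kol}. It is defined by $\psi(t)=(t^4-6t^2+5)/24$ on $[-1,1]$ and $\psi(t+2)=-\psi(t)$. It is even and $\mathcal C^3$, with $|\psi|\le5/24$, $\psi''(0)=-1/2$, and $|\psi^{(4)}|=1$ away from the odd integers. The claim for arbitrary $p$ follows from Lemma \ref{lem:lower}(i) with $F(x)=\psi(x_1)$.

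For $p\le2$, take $F(x)=\psi(\|x\|)$. This function is a polynomial near $0$ and is $\mathcal C^3$ everywhere. Suppose that $t=\|x\|>0$ is not an odd integer. Let $\|u\|=1$ and $\kappa=(u^\top x/t)^2\in[0,1]$. Direct differentiation gives
\[
\nabla^4F(x)[u,u,u,u]=\kappa^2\psi^{(4)}(t)+6\kappa(1-\kappa)A+3(1-\kappa)^2B,
\]
where
\begin{align*}
t^3A&=t^2\psi'''(t)-2t\psi''(t)+2\psi'(t)=\int_0^ts^2\psi^{(4)}(s)\,ds,\\
t^3B&=t\psi''(t)-\psi'(t)=\int_0^ts\,\psi'''(s)\,ds .
\end{align*}
Since $|\psi'''(s)|\le s$, both $|A|$ and $|B|$ are at most $1/3$. Hence $|\nabla^4F(x)[u,u,u,u]|\le1$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal \cite{Ban}, so $\|\nabla^4F(x)\|_{(2)}\le1$. A segment contains only finitely many excluded points, so $F\in\F_2(1)\subseteq\F_p(1)$. Apply Lemma \ref{lem:lower}(i) with $V=5/24$ and $D=\sqrt n/2$.

(ii) Let $P(x)=1+\|x\|_q^q$ and $F(x)=\|x\|^2-P(x)^{2/q}+1/2$. On the axes, $\|x\|^2\le P^{2/q}\le1+\|x\|^2$, so $|F|\le1/2$. Also, $F$ is $\mathcal C^4$ and $\nabla^2F(0)=2\Id_n$. For $1\le j\le4$, H\"older's inequality gives $\|\nabla^jP\|_{(q)}\le q^jP^{1-j/q}$, and the $j$th derivative of $s\mapsto s^{2/q}$ is at most $\frac2q(j-1)!\,s^{2/q-j}$ in absolute value. A set of four elements has $1,7,6,1$ partitions into $1,2,3,4$ parts. The chain rule therefore gives
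\[
\|\nabla^4F\|_{(q)}\le2q^3(1+7+12+6)P^{-2/q}\le52q^3 .
\]
Either $q\ge p$ or $q\ge4\ln n$, so $\|u\|_q^4\le e\|u\|_p^4$ for all $u$. Thus $F\in\F_p(52eq^3)$. Apply Lemma \ref{lem:lower}(i) with $V=1/2$ and $D=2\sqrt n$, and note that $13e/2<18$.
\end{proof}

For each fixed $p\in(2,\infty)$, lonely matrices thus lose a factor of order $n^{1/2-1/p}$, however many columns they have. For $p=\infty$, they lose a factor of order at least $\sqrt n/(\ln n)^{3/2}$.

\section{Numerical examples}\label{sec:num}
All values in this section are obtained from closed formulae. We first return to a test problem from \cite{JB}.

\begin{ex}
Let $f(y)=(1-y_1)^2+100(y_2-y_1^2)^2$ and $\eta=0$. Let $S$ be the regular minimal positive basis of $\R^2$ used in \cite{JB}. Its columns are the unit vectors at angles $-15^\circ$, $105^\circ$ and $225^\circ$, so
\[
W=\frac14\begin{bmatrix}2+\sqrt3&2-\sqrt3&2\\2-\sqrt3&2+\sqrt3&2\end{bmatrix},\qquad(s^i_1s^i_2)_i=\frac14\begin{bmatrix}-1&-1&2\end{bmatrix}^\top .
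\]
The product of these two is zero. Hence $S$ is balanced, although it is not lonely. For $hS$ we have $\zeta_i=200h^4(s^i_1)^4$ in \eqref{eq:split}, which gives $\err(hS)=h^2\begin{bmatrix}175&-25\end{bmatrix}^\top$ at every point. At $x^0=(1.1,\,1.1^2+10^{-5})$ with $h=10^{-3}$, the relative error is $1.78\times10^{-7}$. This is the value observed in \cite[Table 1]{JB}. The formula also shows that the error tends to zero with $h$, so the nonzero limits reported for this matrix in \cite[Table 2]{JB} do not hold in exact arithmetic.
\end{ex}

The second example shows that the factor $T$ in Theorem \ref{thm:sparse} cannot be reduced.

\begin{ex}
Let $\eta=0$ and $S=hS_{n,m}$. For $2\le p\le4$, the functions $\frac L{24}\|x\|_4^4$ and $\frac L{24}n^{4/p-2}\|x\|^4$ belong to $\F_p(L)$. Their errors have norms $\sqrt n\,Lh^2/12$ and $mn^{4/p-3/2}Lh^2/12$. For $p>4$, the function $\frac L{24}n^{2/p-1}x_1^2\|x\|^2$ belongs to $\F_p(L)$. Its error has norm $mn^{2/p-1}Lh^2/12$, which is at least $n^{2/p}Lh^2/36$ when $m=\lfloor n/2\rfloor$.
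\end{ex}

The last example shows the gain over lonely matrices on a standard test function.

\begin{ex}\label{ex:chain}
The chained Rosenbrock function
\[
f(y)=\sum_{a=1}^{n-1}\big((1-y_a)^2+100(y_{a+1}-y_a^2)^2\big)
\]
has the same constant $L=2400$ for $p=2$ and for $p=4$. Let $S$ be any lonely matrix with full row rank, and let $\tilde f-f$ equal $-\eta$ at $x^0$ and $\eta$ elsewhere. For $a<n$,
\[
\err(S)_a=\frac{\sum_i\big(200(s^i_a)^6+4\eta(s^i_a)^2\big)}{\sum_i(s^i_a)^4}\ge40\sqrt{2\eta}.
\]
Hence $\|\err(S)\|\ge40\sqrt{2(n-1)\eta}$.

For comparison, let $H$ consist of $n$ nonconstant rows of a Sylvester--Hadamard matrix of order at most $2n$. Let $S_H$ have one column for each pair $(i,j)$, with entries $H_{ai}(1+H_{aj})/2$. This matrix is balanced, has at most $4n^2$ columns, and satisfies $G_{S_H}=(\Id_n+\one\one^\top)/4$. Over $hS_H$, the truncation error is $200h^2$ in each of the first $n-1$ entries and $0$ in the last. By \eqref{eq:reduce}, the total error is at most $200h^2\sqrt{n-1}+8\eta/h^2$ for every admissible $\tilde f$. For the best $h$, this equals $80(n-1)^{1/4}\sqrt\eta$. Table \ref{tab} lists some values.
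\end{ex}

\begin{table}[ht]
\caption{\textbf{Largest error on the chained Rosenbrock function for $\eta=10^{-6}$}}\label{tab}
\centering\medskip
\begin{tabular}{|r|c|c|}
\hline
$n$&Every lonely matrix&$hS_H$\\ \hline
17&$\ge0.226$&$\le0.160$\\ \hline
257&$\ge0.905$&$\le0.320$\\ \hline
4097&$\ge3.620$&$\le0.640$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
The CSHD is second order accurate exactly when $S$ is balanced and $S\odot S$ has full row rank. Its smallest worst-case error has order $n^{1/\max\{p,2\}}\sqrt{L\eta}$, and no linear formula improves on this. Which sample set attains it depends on the norm in which the function is smooth. Each direction should move one coordinate when $p\le2$, and about $n^{2-4/p}$ coordinates when $2<p<4$. When $p\ge4$, moving half of the coordinates is optimal.

The gain for $p>2$ comes at a price, since our sample sets use $\mathcal O(n^2)$ evaluations in place of $2n+1$. We have not determined the least number of evaluations needed, nor tried to optimize the absolute constants.

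Two further questions remain open. For $p=\infty$, Theorem \ref{thm:general} shows that the deterministic matrix $S_H$ of Example \ref{ex:chain} has worst-case error at most $4\sqrt{L\eta/3}$ for the best $h$. For $2<p<\infty$, we do not know whether a deterministic matrix of polynomial size attains the optimal order. Also, for $4<p<\infty$, the matching lower bound is proved only for linear methods, and a nonlinear method may do better in this range.

\end{document}
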